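# CONDITIONING, CONVERGENCE AND FINITE TERMINATION OF MAXIMAL MONOTONE FLOWS

Claude

*Autonomous unpublished manuscript*

Maximal monotone operators $T$ on a Hilbert space of dimension at least two are considered under the sole assumption $d(0,T(x))\ge\psi(d(x,S))$, where $S:=T^{-1}(0)\neq\emptyset$ and $\psi$ is nondecreasing and positive off $0$. Those $\psi$ are determined which force every solution of $\dot x\in-T(x)$ starting in $\operatorname{dom}T$ to converge to a zero, or to reach one in finite time. Convergence is forced iff $\psi(t)/t$ is unbounded near $0$. With $\hat\psi$ the least concave majorant of $\psi$ on $[0,1]$, finite termination is forced in finite dimension iff $\liminf_{t\to0}\hat\psi(t)/\sqrt t>0$, and in infinite dimension iff $\int_0^1\hat\psi(t)^{-2}dt<+\infty$.

*Keywords:* conditioning, error bound, maximal monotone, proximal iteration, finite termination, regularization.

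*AMS subject classification:* 47H05, 47H20, 34G25, 65K10.

## 1 Introduction

Lemaire [9] carried conditioning over from functions to operators: $T$ is $\psi$-conditioned if $\|y\|\ge\psi(d(x,S))$ whenever $y\in T(x)$. He showed that well-posedness of an inclusion amounts to an inequality of this type, and that it makes the proximal iteration with a fixed step converge in norm.

This inequality bounds the length of $y$ and does not mention its direction. For a subdifferential, convexity ensures that $-y$ points towards $S$. The rotation by $\pi/2$ shows that a conditioned operator need not do so, and then convergence may be lost when the steps tend to $0$ ([5]). We ask for which $\psi$ the length of $y$ controls its direction. More precisely, which $\psi$ force the flow $\dot x\in-T(x)$ to converge, and which force it to stop?

Known uses of error bounds for general operators rely on the dissipation supplied by a resolvent or a nonexpansive mapping. They concern proximal steps bounded away from $0$ ([9, 11]) or flows built on such mappings ([7, 10, 16]). For the flow of $T$ itself, a classical hypothesis is Pazy's convergence condition ([13, 12], see [14] for rates), which is an assumption on the direction. Finite termination is known for gradient flows under Łojasiewicz type inequalities ([8], see [3] for their link with conditioning) and for equations with an explicit damping or absorption term ([1, 2, 6]). To our knowledge neither question has been treated under conditioning alone.

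We answer both by necessary and sufficient conditions, for trajectories starting in $\operatorname{dom}T$. For $\psi(t)=t^\alpha$, subgradient trajectories stop as soon as $\alpha<1$. For general operators in dimension at least two, $\alpha<1$ is exactly the condition for convergence, and the threshold for termination is $\alpha=1/2$. At this threshold termination always holds in finite dimension, and it can fail in every infinite dimensional Hilbert space.

Section 2 fixes the setting. In section 3 a Tikhonov regularization turns conditioning into an estimate on directions. Convergence is characterized in section 4, for inclusions and also for fixed-point problems. Section 5 bounds the termination time from above and below. The criteria for termination are established in section 6 (finite dimension) and section 7 (infinite dimension).

## 2 Conditioning

Throughout, $X$ is a real Hilbert space and $\psi:\mathbb R_+\to\mathbb R_+$ is nondecreasing, with $\psi(0)=0$ and $\psi(t)>0$ for $t>0$. We write $\mathcal M(X,\psi)$ for the class of maximal monotone operators $T$ on $X$ such that $S:=T^{-1}(0)\ne\emptyset$ and
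$$\forall (x,y)\in T,\quad \|y\|\ge\psi(d(x,S)).$$
Every inclusion well-posed maximal monotone operator belongs to such a class (see the proof of [9, Proposition 4.1]). We put $J_\lambda^T:=(I+\lambda T)^{-1}$. Off $S$, the convex function $d(\cdot,S)$ has the gradient
$$e(x):=(x-\operatorname{proj}_Sx)/d(x,S).$$

A **trajectory** is a Lipschitz function $x:\mathbb R_+\to X$ with $\dot x\in-T(x)$ almost everywhere. By [4, Théorème 3.1], each point of $\operatorname{dom}T$ is the origin of exactly one trajectory. At every $s\geq0$ it has a right derivative $-y(s)$, where $y(s)$ is the element of least norm of $T(x(s))$, and $\|y(s)\|$ is nonincreasing. Along a trajectory we write
$$d(s):=d(x(s),S),\qquad L:=\max\{\|y(0)\|,\psi(1)\}.$$
The distance from $x(s)$ to each point of $S$ is nonincreasing. Hence, if $d(s)\to0$, then $x(s)$ converges to some $x_\infty\in S$ and $\|x(s)-x_\infty\|\le2d(s)$. The same argument applies to proximal and Picard sequences.

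We say that $\psi$ **forces termination on $X$** if every trajectory of every $T\in\mathcal M(X,\psi)$ reaches $S$ in finite time.

Let $\hat\psi$ be the least concave majorant of $\psi$ on $[0,1]$. Three conditions will occur:
$$\text{(C1)}\ \ \limsup_{t\to0}\frac{\psi(t)}t=+\infty,\qquad \text{(C2)}\ \ \liminf_{t\to0}\frac{\hat\psi(t)}{\sqrt t}>0,\qquad \text{(C3)}\ \ \int_0^1\frac{dt}{\hat\psi(t)^2}<+\infty .$$
They are easier to handle through the nondecreasing functions
$$\theta(r):=\sup\{t\in[0,1];\ t\le r\psi(t)\},\qquad\sigma(r):=\psi(\theta(r)),\qquad r>0.$$

**Lemma 2.1** (i) *$\theta(r)\le r\sigma(r)$, with equality if $r<1/\psi(1)$.*

(ii) *$\psi(t)\le\max\{t/r,\sigma(r)\}$ for all $t\in[0,1]$ and $r>0$.*

(iii) *(C1) holds iff $\sigma>0$ everywhere, (C2) iff $\liminf_{r\to0}\sigma(r)/r>0$, and (C3) iff $\int_0^1dr/\sigma(r)<+\infty$.*

Proof. (i) Each $t$ in the set defining $\theta(r)$ satisfies $t\le r\psi(t)\le r\sigma(r)$. If $r<1/\psi(1)$, then $t':=r\sigma(r)$ lies in $[\theta(r),1]$. So $t'\le r\psi(t')$, whence $t'\le\theta(r)$.

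(ii) If $\psi(t)>t/r$, then $t\le\theta(r)$.

(iii) The first equivalence is immediate. For $0<t\le1$ let $q(t):=\inf_{t\le\tau\le1}\tau/\psi(\tau)$. Concavity gives $\hat\psi(t)\ge t/q(t)$. The affine function $\tau\mapsto(t+\tau)/q(t)$ majorizes $\psi$ on $[0,1]$, so $\hat\psi(t)\le2t/q(t)$. Moreover, by (i),
$$q(t)<r\ \Rightarrow\ t\le\theta(r)\ \Rightarrow\ q(t)\le r.$$
Thus (C2) means $q(t)=O(\sqrt t)$, that is, $\liminf_{r\to0}\theta(r)/r^2>0$, and (i) gives the second equivalence. For the third, Fubini's theorem yields, with $\bar r:=1/\psi(1)$,
$$\int_0^1\frac{q(t)^2}{t^2}\,dt=\int_0^{\bar r}2r\int_{\theta(r)}^1\frac{dt}{t^2}\,dr=\int_0^{\bar r}\frac{2\,dr}{\sigma(r)}-\bar r^2.\qquad\square$$

The next lemma allows us to build examples on the unit ball of a subspace only.

**Lemma 2.2** *Let $Y$ be a closed subspace of $X$ with closed unit ball $B$. Let $T$ be maximal monotone on $Y$, with $0\in T(0)$ and $\|y\|\ge\psi(\|x\|)$ for all $(x,y)\in T$ such that $x\in B$. Then some operator of $\mathcal M(X,\psi)$, with $S=\{0\}$, has the same trajectories and proximal sequences as $T$ from starting points in $B$.*

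Proof. Let $N_B$ be the normal cone operator of $B$ in $Y$. As $0\in\operatorname{dom}T\cap\operatorname{int}B$, the sum $T+N_B$ is maximal monotone on $Y$ ([4]). So $x\mapsto T(x)+N_B(x)+Y^\perp$, with empty values off $B$, is maximal monotone on $X$. Since $\langle y,x\rangle\ge0$ on $T$, the added terms do not decrease $\|y\|$. Finally, the flow and the resolvents of $T$ leave $B$ invariant. $\square$

## 3 Conditioning and regularization

Under constant conditioning, regularization with an anchor close to $S$ returns the projection of the anchor ([9, Corollary 7.1]). For a general $\psi$ it returns a point close to this projection, which can be tested against any other point of the graph.

**Lemma 3.1** *Let $T\in\mathcal M(X,\psi)$, $x\notin S$, $p:=\operatorname{proj}_Sx$, $d:=\|x-p\|$ and $t>0$. There exists $(u,v)\in T$ such that*
$$\|u-p\|\le2t,\qquad\|v\|\le\psi(t),\qquad\langle v,x-u\rangle\ge\psi(t)\left(\tfrac34d-t\right).$$

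Proof. Put $e:=e(x)$, $z:=p+4te$, $\lambda:=4t/\psi(t)$, $u:=J_\lambda^Tz$ and $v:=(z-u)/\lambda$. Monotonicity against $(p,0)$ reads $\langle z-u,u-p\rangle\ge0$. Hence
$$\|z-u\|^2+\|u-p\|^2\le16t^2,\qquad\|u-p\|^2\le4t\beta,\quad\text{where }\beta:=\langle e,u-p\rangle .$$
The first inequality gives $\|v\|\le\psi(t)$, strictly unless $u=p$. By conditioning, $d(u,S)<t$ in both cases. Since $S$ lies in the half-space $\langle e,\cdot-p\rangle\le0$, we get $\beta\le t$, and so $\|u-p\|\le2t$. Finally
$$\frac{\langle v,x-u\rangle}{\psi(t)}=\Big\langle e-\frac{u-p}{4t},\,de-(u-p)\Big\rangle\ge d-\beta-\frac{d\beta}{4t}\ge\frac34d-t.\qquad\square$$

**Proposition 3.1** *Let $T\in\mathcal M(X,\psi)$, $(x,y)\in T$, $x\notin S$ and $L\ge\max\{\|y\|,\psi(1)\}$. Then*
$$\langle y,e(x)\rangle\ge\frac14\,\sigma\Big(\frac{d(x,S)}{6L}\Big).$$

Proof. With $p,d$ as above, let $r:=d/(6L)$ and $t:=\theta(r)$. If $t=0$ the claim is monotonicity. Otherwise take $(u,v)$ from Lemma 3.1. Then
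$$\langle y,x-p\rangle\ge\langle v,x-u\rangle+\langle y,u-p\rangle\ge\sigma(r)\left(\tfrac34d-t\right)-2tL.$$
By Lemma 2.1 (i), $t\le r\sigma(r)\le d/6$ and $2tL\le\sigma(r)d/3$. So the right-hand side is at least $\sigma(r)d/4$. $\square$

In particular, along a trajectory and as long as $d(s)>0$,
$$\dot d(s)\le-\tfrac14\,\sigma\big(d(s)/(6L)\big)\quad\text{a.e.}\tag{1}$$
Closing a differential inequality by means of a bound on the velocity is also the mechanism of Carles and Gallo [6] for the damped Schrödinger equation. There the dissipation is given by the equation and is estimated through a Nash inequality.

## 4 Iteration and convergence

**Inclusion.**

For general operators, convergence of the proximal iteration is guaranteed by $\sum\lambda_n^2=+\infty$, and it is only weak. For subdifferentials $\sum\lambda_n=+\infty$ is enough ([5]).

**Proposition 4.1** *Let $\dim X\ge2$. The following are equivalent.*

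(i) *(C1) holds.*

(ii) *For every $T\in\mathcal M(X,\psi)$, every trajectory converges in norm to a zero of $T$.*

(iii) *For every $T\in\mathcal M(X,\psi)$, every sequence satisfying $\|x_n-J^T_{\lambda_n}x_{n-1}\|\le\epsilon_n$, with $\lambda_n>0$, $\sum\lambda_n=+\infty$ and $\sum\epsilon_n<+\infty$, converges in norm to a zero of $T$.*

Proof. Under (i) we have $\sigma>0$, so Proposition 3.1 yields Pazy's condition, and we can argue as in [13, 12]. By (1), $d(s)\to0$, which gives (ii).

For (iii), suppose first that $\epsilon_n=0$. Then $y_n:=(x_{n-1}-x_n)/\lambda_n\in T(x_n)$, and monotonicity gives $\|y_{n+1}\|\le\|y_n\|$. Put $L:=\max\{\|y_1\|,\psi(1)\}$. If $x_n\notin S$, convexity of the distance and Proposition 3.1 give
$$d(x_{n-1},S)\ge d(x_n,S)+\frac{\lambda_n}4\,\sigma\Big(\frac{d(x_n,S)}{6L}\Big).$$
So $d(x_n,S)\to0$ and $x_n$ converges to a point of $S$. In general, the exact sequence restarted from $x_N$ converges to some $z_N\in S$, and $\limsup_n\|x_n-z_N\|\le\sum_{k>N}\epsilon_k$. Hence $\{x_n\}$ is a Cauchy sequence with limit in $S$.

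If (i) fails, then $\psi(t)\le\omega t$ on $[0,1]$ for some $\omega>0$. Apply Lemma 2.2 to $z\mapsto i\omega z$ on $\mathbb C=\mathbb R^2$. The trajectory $e^{-i\omega s}$ does not converge. For $x_0=1$ and $\lambda_n=1/n$, the numbers $|x_n|=\prod_{k\le n}(1+\omega^2/k^2)^{-1/2}$ do not tend to $0$. $\square$

**Fixed-point.**

In [9], a mapping $P$ with $S:=\operatorname{Fix}P\ne\emptyset$ is called $\psi$-conditioned if $\|x-Px\|\ge\psi(d(Px,S))$ for all $x$, and convergence of its iterates is obtained for firmly nonexpansive $P$. The analogue of our first question is whether conditioning can replace firmness. This is much easier.

**Proposition 4.2** *Let $X\ne\{0\}$. The sequence $\{P^nx\}$ converges in norm for every $x$ and every nonexpansive $\psi$-conditioned $P:X\to X$ iff there are arbitrarily small $t>0$ with $\psi(t)>2t$.*

Proof. Let $t<R<\psi(t)/2$. Given $x$, let $z$ be the point of the segment $[\operatorname{proj}_Sx,x]$ at distance $\min\{R,d(x,S)\}$ from $S$. Then $\|z-Pz\|\le2R<\psi(t)$, so $d(Pz,S)<t$. Consequently
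$$d(Px,S)\le t+\|x-z\|=\max\{t,\ d(x,S)-(R-t)\}.$$
So $d(P^nx,S)\le t$ for large $n$, and sufficiency follows.

If $\psi(t)\le2t$ on $[0,t_0]$, let $-P$ be the projection onto the ball of centre $0$ and radius $t_0$. Then $S=\{0\}$ and $\|x-Px\|\ge2\|Px\|\ge\psi(\|Px\|)$, while the iterates of any $x\neq0$ oscillate. $\square$

## 5 Finite termination

**Minimization.**

We first record, for comparison, a fact which is essentially known ([8]). If $X\ne\{0\}$, then all trajectories of all subdifferentials in $\mathcal M(X,\psi)$ terminate iff $\int_0^1dt/\psi(t)<+\infty$. Indeed, for $T=\partial f$, Lemma 3.1 with $t=d/2$ gives
$$\langle y,x-p\rangle\ge f(x)-\min f\ge f(x)-f(u)\ge\langle v,x-u\rangle\ge\tfrac d4\,\psi(d/2),$$
so that $\dot d\le-\psi(d/2)/4$. For the converse take $f(x):=\int_0^{\|x\|}\psi(2t)\,dt$. (We have not used [9, Proposition 3.1], whose passage from $\partial f$ to $f$ needs a loss in the constants, as $f(x)=x^2/2$ shows.)

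**Inclusion.**

Integration of (1) gives the following bound.

**Proposition 5.1** *Under (C3), every trajectory of every $T\in\mathcal M(X,\psi)$ reaches $S$ no later than at time*
$$24L\int_0^{d(0)/(6L)}\frac{dr}{\sigma(r)}.$$

Lower bounds come from planar operators which rotate faster and faster on smaller and smaller discs.

**Proposition 5.2** *Let $\dim X\geq2$. Let $\{\delta_k\}$ and $\{L_k\}$ be positive sequences with $\delta_1\le1$, $L_1\ge\psi(1)$ and*
$$\delta_{k+1}\le\delta_k/2,\qquad\sigma(\delta_k/L_k)\le L_{k+1}\le L_k/2 .$$
*Then some $T\in\mathcal M(X,\psi)$ has a trajectory such that, for every $k$,*
$$d(s)\ge\frac{\delta_k}2\quad\text{whenever}\quad s\le\sum_{j=1}^k\frac{\delta_j}{4L_{j+1}}.$$

Proof. On $\mathbb C$, with unit disc $B$, let $V$ be the inverse of the monotone operator $v\mapsto-iv+N_B(v)$. Explicitly,
$$V(z)=iz\ \text{ if }|z|\le1,\qquad V(z)=\frac{\sqrt{|z|^2-1}+i}{|z|^2}\,z\ \text{ if }|z|\ge1 .$$
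So $V$ is continuous, $|V(z)|=\min\{|z|,1\}$, and $V(z)/z$ lies in the closed first quadrant. The operator
$$T(z):=\sum_kL_kV(z/\delta_k)$$
is continuous and monotone, hence maximal. By the quadrant property, $|T(z)|$ is at least the modulus of each term.

For $\delta_1\le|z|\le1$ this gives $|T(z)|\ge L_1\ge\psi(|z|)$. For $\delta_{k+1}\le|z|\le\delta_k$ it gives, by Lemma 2.1 (ii),
$$|T(z)|\ge\max\{|z|L_k/\delta_k,\ L_{k+1}\}\ge\psi(|z|).$$
Thus Lemma 2.2 applies.

On the disc $|z|\le\delta_k$ the first $k$ terms are orthogonal to $z$, so the radial speed is at most $2L_{k+1}$. The trajectory issued from $\delta_1$ therefore needs a time at least $\delta_k/(4L_{k+1})$ to pass from radius $\delta_k$ to radius $\delta_k/2$. $\square$

## 6 Termination in finite dimension

**Proposition 6.1** *Let $2\le\dim X<+\infty$. Then $\psi$ forces termination on $X$ iff (C2) holds.*

Inequality (1) only yields exponential decay under (C2). The additional argument is that two well separated scales at which the trajectory lingers must occupy different directions.

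Proof. *Necessity.* Suppose $\liminf_{r\to0}\sigma(r)/r=0$. Put $L_1:=\psi(1)$. Choose successively $0<r_k\le1/2$ with $\sigma(r_k)\le L_kr_k\le1$, and set $\delta_k:=L_{k+1}:=L_kr_k$. Proposition 5.2 gives a trajectory with $d(k/4)>0$ for all $k$.

*Sufficiency.* There is $c>0$ with $\sigma(r)\ge cr$ on $(0,1]$. Suppose that some trajectory never reaches $S$. By (1), $d(s)$ decreases strictly to $0$. Put
$$\rho(s):=\|x(s)-x_\infty\|\in[d(s),2d(s)],\qquad n(s):=(x(s)-x_\infty)/\rho(s).$$
For the integers $k\geq0$ with $2^{-k}\le d(0)$, let $I_k$ be the time interval on which $d$ passes from $2^{-k}$ to $2^{-k-1}$. Its length $\tau_k$ is finite, and $\sum\tau_k=+\infty$.

Let $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is small enough in terms of $c$ and $L$. Call $k$ *slow* if $\tau_k\ge\epsilon$ and $2^{-k}\le\epsilon^4$, and put $h_k:=2^{-k}\epsilon^{-2}$. Consider the three nonnegative functions
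$$\langle y(s),e(x(s))\rangle,\qquad\langle y(s),n(s)\rangle,\qquad\frac{d(s)-d(s+h_k)}{h_k}.$$
The first two equal $-\dot d$ and $-\dot\rho$ a.e., so the integrals over $I_k$ are at most $2^{-k}$, $2\cdot2^{-k}$ and $2^{-k}$ respectively. For slow $k$ we may therefore pick $a_k\in I_k$ at which all three functions are at most $4\cdot2^{-k}/\epsilon$. We claim that
$$j,k\text{ slow},\quad2^{-k}\le\epsilon^32^{-j}\quad\Longrightarrow\quad\|n(a_j)-n(a_k)\|\ge1/10.\tag{2}$$

Write $\delta:=2^{-k}$, $a:=a_k$, $h:=h_k$, $p:=\operatorname{proj}_Sx(a)$ and $D:=d(a)\in[\delta/2,\delta]$. Put $r:=\delta\epsilon^{-3/2}$, $t:=\theta(r)$ and $\mu:=\sigma(r)=\psi(t)$. We have $r\le\epsilon^{3/2}2^{-j}\le d(a_j)/(6L)$. So Proposition 3.1, applied at time $a_j$, gives $\mu\le16\cdot2^{-j}/\epsilon\le16\epsilon^3$. Hence
$$\mu\ge cr,\qquad 0<t\le r\mu\le16\epsilon^{3/2}\delta\le D/8 .$$

We first show that the trajectory moves by $D/2$ during $[a,a+h]$. Suppose it does not, and take $(u,v)$ from Lemma 3.1 for $x(a)$ and $t$. On this interval,
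$$\langle y(s),x(s)-u\rangle\ge\langle v,x(s)-u\rangle\ge\mu\left(\tfrac34D-t-\tfrac12D\right)\ge\mu D/8 .$$
By integration,
$$\begin{aligned}\frac{h\mu D}8&\le\frac{\|x(a)-p\|^2-\|x(a+h)-p\|^2}2+\langle x(a)-x(a+h),p-u\rangle\\&\le D\big(d(a)-d(a+h)\big)+Dt .\end{aligned}$$
Dividing by $h\mu D$ we get $1/8\le4\delta/(\epsilon\mu)+r/h\le(4/c+1)\sqrt\epsilon$, which is false.

So there is $b\in[a,a+h]$ for which $w:=2(x(a)-x(b))/D$ is a unit vector. Expanding $\rho(b)^2\le\rho(a)^2$ gives
$$\langle w,n(a)\rangle\ge\frac D{4\rho(a)}\ge\frac18 .$$
On the other hand, for $s\ge a$, monotonicity between the times $a_j$ and $s$ gives
$$\langle y(s),n(a_j)\rangle\le\langle y(a_j),n(a_j)\rangle+2L\,\frac{\rho(s)}{\rho(a_j)}\le(4+8L)\epsilon^3 .$$
Integrating over $[a,b]$ and using $2h/D\le4\epsilon^{-2}$, we obtain $\langle w,n(a_j)\rangle\le(16+32L)\epsilon\le1/40$. This proves (2).

As $X$ is finite dimensional, the $1/10$-separated subsets of its unit sphere have at most $M$ points, for some $M$. By (2), each residue class modulo $\lceil3\log_2(1/\epsilon)\rceil$ contains at most $M$ slow integers. The number $N(\epsilon)$ of indices with $\tau_k\ge\epsilon$ thus satisfies
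$$N(\epsilon)\le1+4\log_2(1/\epsilon)+M\lceil3\log_2(1/\epsilon)\rceil .$$
Therefore $\sum_k\min\{\tau_k,\epsilon_0\}=\int_0^{\epsilon_0}N(\epsilon)\,d\epsilon<+\infty$. This contradicts $\sum\tau_k=+\infty$. $\square$

## 7 Termination in infinite dimension

**Proposition 7.1** *Let $\dim X=+\infty$. Then $\psi$ forces termination on $X$ iff (C3) holds.*

For the necessity we build a curve which tends to $0$ while its speed stays bounded away from $0$. It passes this speed from one plane to the next, at a frequency which is an integer multiple of the previous one. We then embed the curve in a conditioned operator by means of the following lemma. Inequalities of this kind are familiar from enlargements of monotone operators ([15]), and we claim no novelty for the lemma.

**Lemma 7.1** *Let $F\subset X\times X\times\mathbb R_+$ satisfy $\langle u-u',v-v'\rangle\ge-c-c'$ for all $(u,v,c),(u',v',c')\in F$. Then there is a maximal monotone $T$ such that*
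$$\forall(x,y)\in T,\ \forall(u,v,c)\in F,\quad\langle x-u,y-v\rangle\ge-c .$$
*In particular $(u,v)\in T$ whenever $(u,v,0)\in F$.*

Proof. To each $\phi=(u,v,c)\in F$ attach $g_\phi:=\sqrt c\,\mathbf 1_{\{\phi\}}\in\ell^2(F)$. The pairs $((u,g_\phi),(v,g_\phi))$ form a monotone graph on $X\times\ell^2(F)$. Let $\tilde T$ be a maximal monotone extension of it, and put
$$T:=\{(x,y);\ \exists g,\ (y,-g)\in\tilde T(x,g)\}.$$
This operator is monotone. Minty's theorem for $\tilde T$, applied at the points $(z,0)$, shows that $I+T$ is onto, so $T$ is maximal. Monotonicity of $\tilde T$ gives $\langle x-u,y-v\rangle\ge\|g\|^2-c$. $\square$

Proof of Proposition 7.1. Sufficiency is Proposition 5.1. Suppose that $\int_0^1dr/\sigma(r)=+\infty$. By Proposition 4.1 we may assume $\sigma>0$, and necessarily $\sigma(0^+)=0$. By Lemma 2.2 we may work in complex $\ell^2(\{0,1,\dots\})$, regarded as a real Hilbert space, with canonical vectors $\mathbf e_j$.

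Below, $Q\ge8$ is a sufficiently large fixed power of $2$, and $C$ stands for absolute constants independent of $Q$. A subscript such as $>k$ denotes the corresponding part of a vector.

*Step 1: the scales.* The series $\sum2^{-n}/\sigma(2^{-n})$ diverges. Round each $\sigma(2^{-n})$ up to a power of $2$, and keep only the first index of each block on which the rounded value is constant. The series still diverges. Split the remaining terms into $\log_2Q$ interlaced subsequences, keep a divergent one, and discard finitely many terms. We obtain $r_k,\gamma_k\in(0,1]$, $k\ge0$, such that
$$\frac{r_k}{r_{k+1}}\ \text{is an integer}\ge Q,\qquad\frac{\gamma_k}{\gamma_{k+1}}\ge Q,\qquad\gamma_k\ge\sigma(r_k),\qquad\sum_k\frac{r_k}{\gamma_k}=+\infty .$$
Put
$$\kappa_k:=r_k\gamma_k,\qquad\nu_k:=\gamma_k/r_k,\qquad\epsilon_k:=Q\kappa_{k+1}/\kappa_k\le1/Q .$$
Direct computation gives, for $k\geq1$,
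$$r_k^2\nu_k=\kappa_k,\qquad r_{k-1}\epsilon_{k-1}\le r_k,\qquad r_{k-1}^2\epsilon_{k-1}\nu_k\le\kappa_{k-1}/Q.\tag{3}$$

*Step 2: the curve.* For $k\ge1$ let $\beta_k:=\frac12(1-\epsilon_{k-1}^2)^{-1/2}\in[\frac12,1)$ and
$$b^k:=\sum_{j\ge k}\beta_j\prod_{k\le m<j}\sqrt{1-\beta_m^2}\ \mathbf e_j .$$
These are unit vectors, and $b^k=\beta_k\mathbf e_k+\sqrt{1-\beta_k^2}\,b^{k+1}$.

Divide $\mathbb R_+$ into consecutive half-open *stages* $k=1,2,\dots$ of lengths $(\log2)/\nu_k$; these lengths have an infinite sum. During stage $k$, let $\tau$ decrease from $1$ to $0$ according to $\dot\tau=-\nu_k(1+\tau)$, and define
$$a:=a_{k-1}\mathbf e_{k-1}+a_k\mathbf e_k+\sqrt{1-a_{k-1}^2-a_k^2}\ b^{k+1},$$
$$a_{k-1}:=\epsilon_{k-1}\tau,\qquad a_k:=\epsilon_k+\left(\tfrac12-\epsilon_k\right)\tau .$$
Then $a$ is a unit vector with nonnegative coordinates $a_j$. By the choice of the $\beta_k$, it is continuous across the stages. In stage $k$ we have $\max\{a_{k-1},\epsilon_k,\tau/2\}\le a_k\le1/2$, and the first two derivatives of $a$ with respect to $\tau$ have norm at most $C$.

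Let $\xi:=-\dot a$ (right derivative in time). Then $\langle\xi,a\rangle=0$. In stage $k$, $\xi_j=0$ for $j<k-1$, and
$$0\le\xi_{k-1}\le2\nu_k\epsilon_{k-1},\qquad\frac{\nu_k}4\le\xi_k\le\nu_k,\qquad\xi_j\le0\ \ (j>k),\qquad\|\xi_{>k}\|\le4\nu_ka_k.\tag{4}$$

Let $A$ be the skew operator $(Az)_j:=iz_j/r_j$ on its natural domain, and set
$$x_j(s):=r_ja_j(s)e^{-is/r_j},\qquad w_j(s):=r_j\xi_j(s)e^{-is/r_j}.$$
The right derivative of $x$ is $-y$, where $y:=Ax+w$. We have $\|Ax\|=1$ and, by (3) and (4), $\|w\|\le4\gamma_k$ in stage $k$. So $x$ is Lipschitz, stays in the unit ball, and never vanishes.

*Step 3: the pairs $(x(s),y(s))$ form a monotone set.* Let $s<s'$ lie in stages $k\le l$, and mark by a prime the values at $s'$. Put
$$\Delta:=a-a',\qquad m_j:=r_j^2\,|e^{i(s'-s)/r_j}-1|^2\le4r_j^2 .$$
The sequence $\{m_j\}$ is nonincreasing, because $|e^{iN\phi}-1|\le N|e^{i\phi}-1|$ for positive integers $N$. Since $A$ is skew,
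$$2\langle y-y',x-x'\rangle=\sum_j2r_j^2(\xi_j-\xi_j')\Delta_j+\sum_jm_j(\xi_ja_j'+\xi_j'a_j).$$
By (4), $(m_j-m_{k+1})\xi_j\ge0$ for every $j$. Hence
$$\sum_j m_j\xi_ja_j'\ge m_{k+1}\langle\xi,a'\rangle=-m_{k+1}\langle\xi,\Delta\rangle .$$
In the same way $\sum_j m_j\xi_j'a_j\ge m_{l+1}\langle\xi',\Delta\rangle$. It is therefore enough to prove $\Sigma\ge\Sigma'$, where
$$\Sigma:=\sum_j(2r_j^2-m_{k+1})\xi_j\Delta_j,\qquad\Sigma':=\sum_j(2r_j^2-m_{l+1})\xi_j'\Delta_j .$$
The coefficient $2r_j^2-m_{k+1}$ lies in $[r_j^2,2r_j^2]$ for $j\le k$, and has modulus at most $4r_{k+1}^2$ for $j>k$. The same holds with $l$ in place of $k$.

Suppose $l=k$. In $\Sigma-\Sigma'$, the term $j=k-1$ is nonnegative and the term $j=k$ is at least $\kappa_k(\tau-\tau')^2/16$. The sum of the other terms has modulus at most
$$4r_{k+1}^2\|\xi-\xi'\|\,\|\Delta\|\le CQ^{-2}\kappa_k(\tau-\tau')^2 .$$
So $\Sigma\ge\Sigma'$ for large $Q$.

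Suppose $l>k$. Put $\bar\tau:=1-\tau'$ if $l=k+1$, and $\bar\tau:=1$ otherwise. Then
$$\Delta_k=\left(\tfrac12-\epsilon_k\right)\tau+\epsilon_k\bar\tau\ge\epsilon_k(\tau+\bar\tau),\qquad\|\Delta\|\le\min\{2,C(\tau+\bar\tau)\}.$$
Since $a_k\le\Delta_k+\epsilon_k$, it follows that
$$\epsilon_k\|\Delta\|\le a_k\|\Delta\|\le C\Delta_k.\tag{5}$$
As $\Delta_{k-1}\ge0$, (4) and (5) give
$$\Sigma\ge\tfrac14\kappa_k\Delta_k-16r_{k+1}^2\nu_ka_k\|\Delta\|\ge\left(\tfrac14-CQ^{-2}\right)\kappa_k\Delta_k .$$
In $\Sigma'$, the terms $j\ge l$ add up to at most
$$C\kappa_l\|\Delta\|\le C\kappa_{k+1}\Delta_k/\epsilon_k=C\kappa_k\Delta_k/Q .$$
By (3) and (4), the remaining term $j=l-1$ is at most $4\kappa_{l-1}|\Delta_{l-1}|/Q$. This is at most $4\kappa_k\Delta_k/Q$: there is equality if $l=k+1$, and otherwise $|\Delta_{l-1}|\le1$ and $\kappa_{l-1}\le\kappa_k\epsilon_k\le\kappa_k\Delta_k$. Again $\Sigma\ge\Sigma'$ for large $Q$.

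*Step 4: the operator.* In stage $k$, by (4),
$$\langle y,x\rangle=\langle w,x\rangle=\sum_jr_j^2\xi_ja_j\ge\left(\tfrac14-4Q^{-2}\right)\kappa_ka_k\ge\tfrac18\kappa_ka_k.\tag{6}$$
Moreover $\gamma_j|x_j|=\kappa_ja_j$. This equals $Q\kappa_k\tau\le2Q\kappa_ka_k$ for $j=k-1$, and is at most $\kappa_k\epsilon_k\le\kappa_ka_k$ for $j>k$. With $\eta:=1/(16Q)$ we obtain, at all times,
$$\forall j,\quad\langle y,x\rangle\ge\eta\gamma_j|x_j|.\tag{7}$$

Let $Z_n$ be the set of finitely supported $z$ with $z_{<n}=0$ and $\|z\|\le r_n$. At all times,
$$\forall z\in Z_n,\quad\langle y-Az,x-z\rangle=\langle w,x\rangle-\langle w,z\rangle\ge-4\kappa_n.\tag{8}$$
Indeed, in a stage $k\ge n$ we have $|\langle w,z\rangle|\le4\gamma_kr_n\le4\kappa_n$. In a stage $k<n$, (4) and (6) give $|\langle w,z\rangle|\le4r_{k+1}^2\nu_ka_k\le\langle w,x\rangle$.

Let $F$ consist of the three families
$$(x(s),y(s),0),\ \ s\ge0;\qquad(0,\eta\gamma_j\zeta\mathbf e_j,0),\ \ j\ge0,\ \zeta\in\mathbb C,\ |\zeta|\le1;\qquad(z,Az,4\kappa_n),\ \ n\ge0,\ z\in Z_n .$$
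The hypothesis of Lemma 7.1 holds inside the first family by Step 3. Inside each of the other two, the scalar products vanish. Between the first family and the others it holds by (7) and (8). Between the last two it holds because $\gamma_j|z_j|\le\kappa_n$ for $z\in Z_n$.

The operator $T$ given by the lemma contains $(0,0)$ and all pairs $(x(s),y(s))$. So our curve is one of its trajectories.

*Step 5: conditioning.* Let now $(x,y)$ be any element of $T$ with $0<\|x\|\le1$. Testing against the second family gives
$$\forall j,\quad\eta\gamma_j|x_j|\le\|x\|\,\|y\|,\tag{9}$$
so $y\ne0$. The set $A(Z_n)$ contains every finitely supported vector of the unit ball whose coordinates $j<n$ vanish. Testing against the third family therefore gives
$$\forall n,\quad\|x_{\ge n}\|\le\|x\|\,\|y\|+r_n(\|y\|+4\gamma_n).\tag{10}$$

Suppose $\|y\|\le1/4$, and let $n$ be the least index with $\gamma_n\le8\|y\|/\eta$. Summing (9) over $j<n$ and using $\gamma_j\ge Q\gamma_{j+1}$, we get $\|x_{<n}\|\le\|x\|/4$. Then (10) yields $\|x\|\le(2+64/\eta)\,r_n\|y\|$. By Lemma 2.1 (ii),
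$$\psi(\|x\|)\le\max\{\|x\|/r_n,\ \gamma_n\}\le(2+64/\eta)\|y\|.$$
If $\|y\|>1/4$, then simply $\psi(\|x\|)\le4\psi(1)\|y\|$.

So Lemma 2.2 applies to $KT$, with $K:=\max\{2+64/\eta,\,4\psi(1)\}$. The curve $s\mapsto x(Ks)$ is a trajectory of the resulting operator, and it never reaches $S=\{0\}$. $\square$

For power functions the results read as follows.

**Corollary 7.1** *Let $\dim X\ge2$ and $\psi(t)=t^\alpha$ with $\alpha>0$. Consider the trajectories of the operators in $\mathcal M(X,\psi)$.*

(i) *If $\alpha<1/2$, they all terminate.*

(ii) *If $\alpha=1/2$, they all converge at least exponentially. They all terminate iff $\dim X<+\infty$.*

(iii) *If $1/2<\alpha<1$, they all satisfy $\|x(s)-x_\infty\|=O(s^{-\kappa})$ with $\kappa:=\frac{1-\alpha}{2\alpha-1}$. One of them satisfies no such bound with a larger exponent.*

(iv) *If $\alpha\ge1$, one of them does not converge.*

Proof. For $\alpha<1$ and $r\le1$ we have $\sigma(r)=r^\beta$, with $\beta:=\alpha/(1-\alpha)$. All assertions follow from (1) and Propositions 4.1, 6.1 and 7.1, except the optimality of $\kappa=1/(\beta-1)$ in (iii).

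For this, apply Proposition 5.2 with $L_1:=1$ and $L_{k+1}:=(\delta_k/L_k)^\beta$. Put $s_k:=\delta_k/(4L_{k+1})$. Once $L_k$ is fixed, $s_k\to+\infty$ as $\delta_k\to0$, while $\delta_ks_k^\kappa=(L_k^\beta/4)^\kappa$ does not depend on $\delta_k$. So the $\delta_k$ can be chosen successively to satisfy the hypotheses of Proposition 5.2 together with $s_k\ge k$ and $\delta_ks_k^{\kappa+1/k}\ge k$. Since $d(s_k)\ge\delta_k/2$, the function $s^{\kappa'}d(s)$ is unbounded for every $\kappa'>\kappa$. $\square$
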